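# Approximating almost satisfiable systems of rational linear equations of bounded width

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study MAX-SATISFY on systems of $m$ linear equations over the rationals with at most $r$ variables per equation, for fixed $r$. Suppose that a $1-\varepsilon$ fraction of the equations can be satisfied. For any constant $0<\delta\le 1$, we give a deterministic polynomial-time algorithm that satisfies an $\Omega(m^{-\delta})$ fraction, provided that $\varepsilon\le 2^{-(C\log\log m/\delta)^{r(r+1)}}$, where $C=C(r)$. For $\varepsilon=m^{-\Omega(1)}$ it satisfies an $m^{-o(1)}$ fraction. Nothing is assumed about the pattern or the magnitudes of the coefficients. To our knowledge, guarantees of this kind were known only for $r=2$. Assuming that sparse LPN is hard, we also show that for $r\ge3$ a polynomial loss is unavoidable if the rationals are replaced by large finite fields, or if the system need not be almost satisfiable.

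*Key words:* Linear equations, Almost satisfiable systems, Approximation algorithms

## 1 Introduction

Gaussian elimination solves any consistent linear system, but it gives little help once a few of the equations are wrong. Satisfying as much as possible of an inconsistent rational system is the following problem.

**MAX-SATISFY:**
*Instance:* A system of $m$ linear equations over $\mathbb Q$, each with a positive rational weight.
*Objective:* Find a satisfiable subsystem of largest total weight.

**Definition 1.1** *A system has* width *at most $r$ if no equation involves more than $r$ variables. It is* $(1-\varepsilon)$-satisfiable *if some assignment satisfies a $1-\varepsilon$ fraction of the total weight.*

We write $r$-MAX-SATISFY for the problem on systems of width at most $r$. With unbounded width, the problem is NP-hard to approximate within a polynomial factor [2,3]. Unless NP $\subseteq$ BPP, it has no $m^{-1+\gamma}$-approximation for any $\gamma>0$ [12]. Nutov and Reichman [18] showed that bounded width helps, by giving an $\Omega(m^{-1+1/r})$-approximation.

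They also noted that most algorithms for almost satisfiable systems depend on the field being finite. An exception is Trevisan's combinatorial algorithm for width 2 [20], which satisfies a constant fraction when $\varepsilon$ is a small multiple of $1/\log m$. For constant $\varepsilon$, satisfying a constant fraction is NP-hard at width 3 [15] and Unique-Games-hard at width 2 [19]. For width 3 and above, we know of no earlier algorithm with a subpolynomial loss, even when $\varepsilon=m^{-0.01}$. We give one for every width.

**Theorem 1.1** *For every fixed $r\ge2$ there are a constant $C$ and a deterministic polynomial-time algorithm with the following property. Let $(\log m)^{-1/2}\le\delta\le1$ and*
$$\varepsilon\le 2^{-(C\log\log m/\delta)^{r(r+1)}} .$$
*Given $\delta$ and a $(1-\varepsilon)$-satisfiable instance of $r$-MAX-SATISFY, the algorithm satisfies an $\Omega(m^{-\delta})$ fraction of the total weight.*

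For example, if $\varepsilon=m^{-\gamma}$ for a constant $\gamma>0$, the fraction satisfied is
$$2^{-O((\log m)^{1-1/(r^2+r)}\log\log m)}=m^{-o(1)}.$$

The theorem also limits proof systems. The Sliding Scale Conjecture [6] asks for constant-query verifiers with polynomially small soundness error, and a variant with linear tests is considered in [17]. Suppose that a verifier uses logarithmic randomness, reads a constant number of rational numbers, and checks one linear equation. Unless P = NP, no such verifier for an NP-complete language has both its completeness error and its soundness error polynomially small.

The main difficulty is near-cancellation among the columns. For instance, the forms $x_{ab}+x_{bc}-x_{ac}$ have a large common kernel. After a tiny perturbation of the coefficients, the former kernel directions are almost invisible, yet they must be determined exactly. Their images may also be concentrated on the wrong equations. We first split the system into expanding pieces. An inclusion–exclusion identity then shows that near-cancellations have low dimension at every level of a piece. This lets us rescale the equations so that the images are spread out, after which an iteration that trims large residuals succeeds.

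Several ingredients have precedents. The link between expansion and the number of large eigenvalues comes from Arora, Barak and Steurer [4]. Scaling a real matrix to spread out its mass appears in [13,5], and our inclusion–exclusion imitates the Efron–Stein decomposition [11]. Error correction over the reals, for random or specially designed matrices, is studied in [9,14]. Our final iteration is a local version of hard thresholding [7].

Our second result is much simpler. It explains the hypotheses of Theorem 1.1, using the standard sparse LPN assumption, which is stated in Section 4.

**Theorem 1.2** *Under the sparse LPN assumption, the following hold for every $r\ge3$ and $\gamma>0$.*

*(i) $r$-MAX-SATISFY has no $m^{-1+2/r+\gamma}$-approximation algorithm.*

*(ii) For some $\gamma'>0$, no polynomial-time algorithm satisfies an $m^{-1+2/r+\gamma}$ fraction of every $(1-m^{-\gamma'})$-satisfiable system of width $r$ over the fields $\mathbb F_{2^\ell}$, $\ell=O(\log m)$.*

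Under this assumption, then, the exponent in [18] is optimal for general instances up to the coefficient of $1/r$. On almost satisfiable instances, the rationals are far easier than large finite fields.

**Preliminaries:**

Logarithms are base 2, and running time is counted in bit operations. In Sections 2 and 3, constants in $O(\cdot)$ depend only on $r$. We assume that $m$ is large, since bounded instances can be solved exactly. We write $\|\cdot\|$ for the Euclidean norm and the operator norm, and $X=Y+O(\lambda)$ means $\|X-Y\|=O(\lambda)$. For a set $F$ of equations, $1_F$ is the coordinate projection onto $F$.

We use Weyl's inequality [16, Theorem 3.3.2]. For a square matrix, the product of the $n$ largest moduli of its eigenvalues is at most the product of its $n$ largest singular values.

By Cramer's rule, a satisfiable rational system has a solution of polynomial size. The same rule gives, for any rational system, a computable integer $h\ge m$, polynomial in its size, with two properties.

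- **(C1)** Let $z$ lie in the span of some columns of the coefficient matrix, and let $F$ be a set of rows. Then some $z'$ in that span agrees with $z$ on $F$ and has $\|z'\|\le2^h\|1_Fz\|$.
- **(C2)** If an assignment satisfies each equation of a subsystem to within $2^{-h}$, then that subsystem is satisfiable.

## 2 The algorithm

Put
$$\eta=\delta/2^{r+1},\qquad t=\lceil(\log\log m)/\eta\rceil+1,\qquad \Lambda=2^{C_0t},\qquad \tau=(C_0+50)t,$$
where $C_0$ is an integer constant large enough for Lemma 2.2.

A set $E$ of equations is *$r$-partite* if the variables are divided into $V_1,\dots,V_r$ and every equation has exactly one variable in each $V_i$. Zero coefficients are allowed. Let $E(v)$ be the set of equations having the variable $v$.

Suppose that for each nonempty $S\subseteq[r]$ we have a partition of $E$ into *$S$-classes* and a number $d_S\ge1$. Let $J_S$ be the $E\times E$ matrix with entry $1/d_S$ for pairs in the same $S$-class, and $0$ elsewhere. We call $E$, with these data, *regular* if the following hold.

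- **(R1)** The $\{i\}$-classes are the nonempty sets $E(v)$, $v\in V_i$, and each has size at least $d_{\{i\}}/\Lambda$. Every $S$-class has size at most $d_S$. If $T\subseteq S$, every $T$-class lies in an $S$-class.
- **(R2)** For all nonempty $T,T'$, every column of the alternating product $\cdots J_TJ_{T'}J_T$ with $t$ factors has squared norm at most $\Lambda/d_{T\cup T'}$.

Regularity does not involve the coefficients. Most of the work lies in the next theorem, which is proved in Section 3.

**Theorem 2.1** *Let $E$ be a regular set of at most $m$ equations. Suppose that some assignment violates at most $\frac14 2^{-8\tau^{r(r+1)}}|E|$ of them. Then a satisfiable subset of size at least $|E|/2$ can be found in polynomial time.*

**Lemma 2.2** *Given a nonempty $r$-partite set $E_0$ of at most $m$ equations, one can find in polynomial time a regular subset of size at least $|E_0|m^{-\delta/2}/(\log m)^{O(1)}$.*

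Let $W$ be the total weight. The algorithm has three phases.

**Phase 1**
Discard the equations of weight below $W/2m$.
Group the others by the integer part of the logarithm of their weight, and keep the heaviest group.
Pad each equation to exactly $r$ variables, using new variables with coefficient zero.
Color the variables with $r$ colors so that at least an $r!/r^r$ fraction of the kept weight is on equations that see every color. The method of conditional expectations finds such a coloring.
Let $E_0$ be the set of these equations.

**Phase 2**
Using Lemma 2.2, remove regular pieces from $E_0$ until at least half of $E_0$ has been removed.

**Phase 3**
Run the algorithm of Theorem 2.1 on each piece, and return the heaviest satisfiable set found.

The set $E_0$ has weight $\Omega(W/\log m)$, and its weights differ by a factor of at most 2. An optimal assignment therefore violates an $O(\varepsilon\log m)$ fraction of $E_0$, and hence an $O(\varepsilon\log m)$ fraction of some piece. For large $C$ we have $\varepsilon\le2^{-9\tau^{r(r+1)}}$, so Theorem 2.1 applies to that piece. The output has weight at least $Wm^{-\delta/2}/(\log m)^{O(1)}\ge Wm^{-\delta}$. This gives Theorem 1.1.

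**Proof of Lemma 2.2:** Let $\ell=\log m+5$ and $\Lambda_1=\ell^{r+2}$. For $F\subseteq E_0$, join two equations of $F$ if they share a variable in some $V_i$ with $i\in S$. Take the connected components as the $S$-classes of $F$, and let $d_S(F)$ be their largest size. Define
$$\Phi(F)=|F|\prod_S d_S(F)^{-\eta}.$$
We start with $F=E_0$ and work in rounds.

In a round, group the equations of $F$ by the $r$ numbers $\lfloor\log|F(v)|\rfloor$ of their variables, and let $E$ be the largest group. Then $|E|\ge|F|/\ell^r$ and $\Phi(E)\ge\Phi(F)/\ell^r$. Fix the classes of $E$ and the numbers $d_S=d_S(E)$. The number of $\{i\}$-classes is at most $2\ell^r|E|/d_{\{i\}}$. We now delete equations, restricting the classes and the matrices $J_S$ to the survivors while keeping each $d_S$ fixed.

Let $S=T\cup T'$. Let $X$ be a union of $T$-classes and $Y$ a union of $T'$-classes, with $s=|X|+|Y|>0$. Call $(X,Y)$ a *spot* if
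$$|X\cap Y|\ge\Lambda_1(s/d_S)^\eta s .$$
We search for spots among polynomially many candidates. For each pair $T,T'$ and each column $f_1$ of $J_T$, compute $f_2=J_{T'}f_1$, $f_3=J_Tf_2$, and so on up to $f_t$. A candidate pairs a level set $\{2^{-a}<f_j\le2^{1-a}\}$ with a level set of $f_{j+1}$. While some candidate is a spot, record $X\cap Y$, delete $X\cup Y$, and recompute the candidates.

*Case 1: more than $|E|/2$ equations are deleted.* For some $T,T'$ and $\sigma$, the spots for $T,T'$ with $\sigma/2<s\le\sigma$ have $\sum s\ge|E|/(2\cdot4^r\ell)$. Let $F'$ be the union of their recorded sets. Two of these sets share no variable in any $V_i$ with $i\in S$, so $d_S(F')\le\sigma$. Hence
$$\Phi(F')\ge\Phi(E)\Lambda_1/(4^{r+1}\ell)\ge2\Phi(F).$$
We start a new round with $F'$. Since $|F|\ge\Phi(F)\ge|E_0|m^{-\delta/2}$ throughout, there are $O(\log m)$ rounds.

*Case 2: at most $|E|/2$ equations are deleted.* We show that the survivors satisfy (R2). Let $s_j=\|f_j\|^2$ and $y_j=d_Ss_j$, and suppose $y_{j+1}\ge1$. The vectors $f_j$ are nonnegative and have sum at most 1. Also $s_{j+1}\le\langle f_j,f_{j+1}\rangle$, because $J^2\preceq J$ for each of our matrices $J$.

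The level sets with $2^{1-a}\le s_{j+1}/4$ contribute at most $s_{j+1}/2$ to this inner product. Each of the two vectors has at most $\ell$ other level sets, all of size at most $8/s_{j+1}$. No pair $X,Y$ of them is a spot. With $\varphi=\Lambda_1(16/y_{j+1})^\eta$, this gives
$$|X\cap Y|\le\min\{|X|,|Y|,\varphi(|X|+|Y|)\}\le\sqrt{2\varphi|X||Y|}.$$
Summing and applying Cauchy–Schwarz, we get $s_{j+1}/2\le4\ell\sqrt{2\varphi s_js_{j+1}}$. Thus $y_{j+1}^{1+\eta}\le\Lambda_2y_j$, where $\Lambda_2=2^{11}\ell^2\Lambda_1$.

So the positive part of $\log y_j-(\log\Lambda_2)/\eta$ shrinks by a factor of at least $1+\eta$ at each step. Since $y_1\le m$, we obtain $\log y_t\le(\log\Lambda_2)/\eta+1\le C_0t$. This is (R2).

Finally, repeatedly delete $\{i\}$-classes of size below $d_{\{i\}}/\Lambda$. This removes at most $2r\ell^r|E|/\Lambda\le|E|/4$ equations. It preserves (R2), since the matrices are nonnegative. What remains is regular and has size at least $|F|/(4\ell^r)$. $\square$

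## 3 Proof of Theorem 2.1

We first enlarge the set of violated equations to a small *closed* set. We then rescale the equations, without knowing that set, so that the residuals outside it can be driven to zero.

**Closed sets.** For a parameter $0<\nu\le1/2$, put $\nu_j=\nu^{\tau^j}$ and $\nu_S=\nu_{|S|}$. Note that $\nu_1\le\Lambda^{-1}(\log m)^{-50}$.

An $S$-class $\alpha$ is *dense* for $F$ if $|F\cap\alpha|>\nu_Sd_S$. A set is *$S$-closed* if it contains every $T$-class, $T\subseteq S$, that is dense for it. *Closed* means $[r]$-closed. Every $S$-class is $S$-closed, and so is every intersection of $S$-closed sets. The smallest $S$-closed superset $\mathrm{cl}_S(F)$ is obtained by repeatedly adding dense classes to $F$.

**Lemma 3.1** *(i) Let $T\cup T'=S$, $|S|=k\ge2$ and $\mu=\nu_{k-1}^4$. Every set $F$ with $|F|\le\nu_kd_S$ is a disjoint union $F_1\cup F_2$, where $F_1$ has at most $\mu d_T$ elements in each $T$-class and $F_2$ has at most $\mu d_{T'}$ in each $T'$-class.*

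*(ii) Every $S$-class has more than $\nu_Sd_S$ elements.*

**Proof:** While some $T$-class contains between 1 and $\mu d_T$ unassigned elements of $F$, assign them to $F_1$. Treat $T'$ and $F_2$ in the same way. Suppose that a nonempty set $K$ remains when neither step applies, and let $\chi$ be its indicator vector. Entrywise, $J_T\chi\ge\mu\chi$ and $J_{T'}\chi\ge\mu\chi$. So (R2) gives $\mu^t\sqrt{|K|}\le|K|\sqrt{\Lambda/d_S}$. Hence $|K|\ge\mu^{2t}d_S/\Lambda>\nu_kd_S$, a contradiction.

For $|S|=1$, part (ii) follows from (R1). Otherwise choose proper subsets $T,T'$ with union $S$. By induction, neither step applies to a whole $S$-class, so the bound on $|K|$ holds for that class. $\square$

**Lemma 3.2** $|\mathrm{cl}_S(F)|\le\nu_S^{-2}|F|$.

**Proof:** We use induction on $k=|S|$, and may assume that $F$ lies in one $S$-class $\alpha$. If $|F|>\nu_k^2d_S$, the bound follows from $|\alpha|\le d_S$. So let $|F|\le\nu_k^2d_S$. For $k=1$ nothing is added, so let $k\ge2$.

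Let $F'$ be obtained from $F$ by adding dense $T$-classes with $T\subsetneq S$, and suppose that $\alpha$ is not dense for $F'$. Consider the pairs $(T,\beta)$ where $T\subsetneq S$ and $\beta$ is a $T$-class dense for $F'$. Order them by inclusion in both coordinates, and let $\mathcal A$ be the set of maximal pairs. Let $G$ consist of the elements of $F'$ that lie in $F$ or in at least two members of $\mathcal A$.

For $(T,\beta)\in\mathcal A$ we have $F'\cap\beta\subseteq\mathrm{cl}_T(G\cap\beta)$. To see this, follow the additions that produced $F'$. If an added $T'$-class meets $\beta$ and $T'\subseteq T$, it lies in $\beta$ and is also added in forming $\mathrm{cl}_T(G\cap\beta)$. If $T'\not\subseteq T$, it lies in another member of $\mathcal A$, so its intersection with $\beta$ is in $G$. The induction hypothesis now gives $|G\cap\beta|>\nu_T^3d_T$.

Suppose that $e\in F'$ lies in two members $(T,\beta)$ and $(T',\beta')$. By maximality and the assumption on $\alpha$, the sets $T,T'$ are incomparable and the $(T\cup T')$-class of $e$ is not dense for $F'$. For each such pair $T,T'$ and each such class, fix a splitting of its intersection with $F'$ as in Lemma 3.1. Charge $e$ to $\beta$ or to $\beta'$ accordingly. A member $(T,\beta)$ is charged at most $2^r\nu_T^4d_T$ times. An element lies in at most $2^r$ members, so
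$$\sum_{\mathcal A}\nu_T^3d_T\le2^r|G|\le2^r|F|+4^r\nu_1\sum_{\mathcal A}\nu_T^3d_T .$$

Therefore $F$ and the members of $\mathcal A$ together cover at most $\nu_{k-1}^{-4}|F|\le\nu_kd_S$ elements. This union contains $F'$ and any class that can be added next. So $\alpha$ never becomes dense, and the closure has size at most $\nu_{k-1}^{-4}|F|\le\nu_k^{-2}|F|$. $\square$

**Projections.** Let $A$ be a matrix with rows indexed by $E$, in which the column of each variable $v$ is supported on $E(v)$. For $B\subseteq E$, let $U_S(B)$ be the span of the columns of those $v\in\bigcup_{i\in S}V_i$ with $E(v)\subseteq B$. Let $\Pi_S^B$ be the orthogonal projection onto $U_S(B)$, with $\Pi_\emptyset^B=0$. Define
$$P_S^B=\sum_{T\subseteq S}(-1)^{|S\setminus T|}\Pi_T^B,\qquad\text{so that}\qquad\Pi_S^B=\sum_{R\subseteq S}P_R^B .$$
We omit the superscript when $B=E$. Both $\Pi_S^B$ and $P_S^B$ are symmetric and block diagonal on the $S$-classes, and $\|P_S^B\|\le2^r$.

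**Lemma 3.3** *Let $|S|\ge2$. Let $\mathcal K$ be the block matrix indexed by the nonempty proper subsets of $S$, with blocks*
$$\mathcal K(T,R')=-\sum_{R\subseteq T,\ R\cup R'=S}P_RP_{R'} .$$
*On each $S$-class, every nonzero eigenvalue of $P_S$ is an eigenvalue of $\mathcal K$, with at least the same multiplicity. The same holds with a superscript $B$ throughout.*

**Proof:** For $R\subsetneq S$, inclusion–exclusion gives
$$\sum_{R'\subseteq S,\ R\cup R'=S}P_{R'}=\sum_{R\subseteq T\subseteq S}(-1)^{|S\setminus T|}\Pi_T .$$
Multiply on the left by $P_R$. Since $P_R\Pi_T=P_R$ for $T\supseteq R$, the right side becomes zero. Thus
$$P_RP_S=-\sum_{R'\subsetneq S,\ R\cup R'=S}P_RP_{R'}\Pi_{R'}.$$
Let $\Gamma z=(\Pi_Tz)_{\emptyset\ne T\subsetneq S}$. Summing over $R\subseteq T$ gives $\Gamma P_S=\mathcal K\Gamma$. The map $\Gamma$ is injective on $U_S(E)$, which contains the range of $P_S$. $\square$

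Call $A$ *$(S,\lambda)$-local* for the parameter $\nu$ if
$$\|1_B\Pi_S-\Pi_S^B\|\le\lambda\quad\text{for every $S$-closed }B.$$
In words, the part of a vector of $U_S(E)$ that lies in $B$ is nearly produced by variables occurring only in $B$. Locality is preserved when $\nu$ decreases, since fewer sets are then $S$-closed.

From now on $\lambda\le1$ is a positive rational constant. The constants in $O(\cdot)$ do not depend on $\lambda$, and $m$ is large in terms of $\lambda$.

**Lemma 3.4** *Suppose that $A$ is $(T,\lambda)$-local for all nonempty $T\subsetneq S$. Let $\alpha$ be an $S$-class and let $B\subsetneq\alpha$ be $S$-closed. Then:*

*(a) $\|P_S^B\|=O(\lambda)$.*

*(b) $1_B\Pi_S-\Pi_S^B=1_BP_S+O(\lambda)$.*

*(c) On $\alpha$, at most $1/\nu_S$ eigenvalues of $P_S$ have modulus above $C_1\lambda$, where $C_1=O(1)$.*

*(d) If $A$ is also $(S,\lambda)$-local, then $\|1_FP_S\|=O(\lambda)$ whenever $F$ has at most $\nu_S^3d_S$ elements in each $S$-class.*

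**Proof:** Part (b) follows from (a) by expanding $1_BP_S-P_S^B$. For (d), apply (b) to $B=\mathrm{cl}_S(F\cap\alpha)$, which differs from $\alpha$ by Lemmas 3.1(ii) and 3.2.

We prove (a) and (c) by induction on $k=|S|$. For $k=1$ we have $P_S^B=0$, and $P_S$ has rank at most 1 on $\alpha$. Let $k\ge2$, and let $R,R'\subsetneq S$ have union $S$.

For (a), locality and symmetry give $P_R^BP_{R'}^B=P_R1_BP_{R'}+O(\lambda)$. The class $\alpha$ is not dense for $B$, so Lemma 3.1 splits $B$ into $F_1$ and $F_2$. By (d) for $R$ and $R'$, both $P_R1_{F_1}$ and $1_{F_2}P_{R'}$ have norm $O(\lambda)$. Hence $P_R^BP_{R'}^B=O(\lambda)$, and Lemma 3.3 gives (a).

For (c), let $Z$ be the projection onto the large eigenspaces of $P_R$, in the sense of (c) for $R$. Let $F=\{e:Z(e,e)>\nu_R^{-4}/d_R\}$. On each $R$-class the trace of $Z$ is at most $1/\nu_R$, so $F$ has at most $\nu_R^3d_R$ elements there. By (d),
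$$M_R:=1_{E\setminus F}P_RZ1_{E\setminus F}=P_R+O(\lambda).$$
The entries of $M_R$ are bounded in absolute value by those of $aJ_R$, where $a=2^r\nu_{k-1}^{-4}$. Define $M_{R'}$ in the same way.

Since $J^2\le J$ entrywise, $(M_RM_{R'}^2M_R)^t$ is entrywise bounded by $a^{4t}$ times an alternating product of $2t+1$ factors $J_R,J_{R'}$. By (R2), its squared Frobenius norm on $\alpha$ is at most $a^{8t}\Lambda$. So on $\alpha$, the number of singular values of $M_RM_{R'}$ above $\lambda$ is at most $a^{8t}\Lambda\lambda^{-4t}\le\nu_{k-1}^{-34t}$.

It follows that, on $\alpha$, all but $N=O(\nu_{k-1}^{-34t})$ singular values of $\mathcal K$ are at most $C'\lambda$, for some $C'=O(1)$. All of them are $O(1)$. If $n>N$ eigenvalues of $\mathcal K$ have modulus above $2C'\lambda$, Weyl's inequality gives $2^n\le(O(1)/\lambda)^N$. Hence there are at most $\nu_{k-1}^{-35t}\le1/\nu_k$ such eigenvalues. Lemma 3.3 gives (c). $\square$

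**Rescaling.** A *height function* is a map $u:E\to\{0,\dots,h\}$ for which every set $B_j=\{e:u_e\ge j\}$ is closed. Let $D_u$ be the diagonal matrix with entry $2^{-u_e}$ if $u_e<h$, and $0$ if $u_e=h$.

**Lemma 3.5** *If $A$ is $(S,\lambda)$-local, $\lambda\le1/2$, and $u$ is a height function, then $D_uA$ is $(S,2\lambda)$-local.*

**Proof:** Let $D=D_u$ and $z\in U_S(E)$. The projections below refer to $A$. Put $z_j=z-\Pi_S^{B_j}z$. Locality gives $\|1_{B_j}z_j\|\le\lambda\|z_j\|$, so $\|z_j\|^2\le\frac43\|1_{E\setminus B_j}z\|^2$.

For $0\le j<h$, put $y_j=z_{j+1}-z_j=\Pi_S^{B_j}z_{j+1}$. Then $y_j$ is supported on $B_j$, we have $Dz=\sum_jDy_j$, and
$$\sum_{j<h}4^{-j}\|y_j\|^2\le\tfrac43\sum_{j<h}4^{-j}\sum_{e:\,u_e\le j}z(e)^2\le\tfrac{16}9\|Dz\|^2 .$$

Let $B$ be $S$-closed. Put $v_j=\Pi_S^{B\cap B_j}y_j$ and $w_j=1_By_j-v_j$. Then $w_j$ is supported on $B_j$ and $\|w_j\|\le\lambda\|y_j\|$. By Cauchy–Schwarz in each coordinate,
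$$\Big\|1_BDz-D\sum_jv_j\Big\|^2=\Big\|D\sum_jw_j\Big\|^2\le\tfrac43\sum_j4^{-j}\|w_j\|^2\le4\lambda^2\|Dz\|^2 .$$
The vector $D\sum_jv_j$ lies in $DU_S(B)$. The point of this space nearest to $1_BDz$ is the projection of $Dz$ onto it, which proves the lemma. $\square$

**Lemma 3.6** *Let $\lambda$ be sufficiently small in terms of $r$. Let $A$ be rational and $(T,\lambda)$-local for the parameter $\nu$ whenever $1\le|T|<k$. In polynomial time one can find a diagonal matrix $D$, with at most $|E|/(4r)$ zeros on its diagonal, such that $DA$ is $(T,O(\lambda))$-local for the parameter $\nu'=\nu_r$ whenever $1\le|T|\le k$.*

**Proof:** Take $h$ from (C1) for $A$. Put $L=1/\nu_k$, $\xi=\nu_r^6$ and $\lambda_1=2C_1\lambda$, with $C_1$ an integer. We maintain a height function $u$, initially zero. By Lemma 3.5, parts (a)–(c) of Lemma 3.4 apply to every $D_uA$ and every $S$ of size $k$.

For such $S$, compute $P_S$ for the current matrix $D_uA$, and put
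$$X=(P_S/2\lambda_1)^{2m},\qquad Z=X(I+X)^{-1}.$$
The matrix $Z$ is a rational substitute for the projection onto the large eigenspaces. Its trace on an $S$-class $\alpha$ is at most $2L$, and $P_S^2\preceq4\lambda_1^2I+2\cdot4^rZ$. Define the *heavy set*
$$H=H(S,\alpha)=\{e\in\alpha:Z(e,e)>1/(\xi d_S)\}.$$
It has at most $2L\xi d_S$ elements, and none has height $h$. For a large constant $C_2$, run the following procedure.

*While* some $S$ of size $k$ and some $S$-class $\alpha$ have $\|1_HP_S\|>C_2\lambda$ *do:*
  Increase $u$ by 1 on $H$.
  Replace each set $\{u\ge j\}$ by its closure.
*EndWhile*

Call an iteration a *move on* $(S,\alpha)$. A move raises each height by at most 1, because the new set $\{u\ge j\}$ stays inside the old closed set $B_{j-1}$.

Suppose that the loop has stopped, and let $D=D_u$. Let $B\subsetneq\alpha$ be $S$-closed for $\nu'$. Then $|B|\le\xi^2d_S$, so
$$\|1_{B\setminus H}P_S\|^2\le4\lambda_1^2+2\cdot4^r\xi=O(\lambda^2).$$
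Thus $\|1_BP_S\|=O(\lambda)$, and Lemma 3.4(b) bounds $1_B\Pi_S-\Pi_S^B$. For $B=\alpha$ this difference is zero. By block diagonality, $DA$ is $(S,O(\lambda))$-local for $\nu'$. Lemma 3.5 covers the smaller sets $T$.

We show below that

$(*)$ each pair $(S,\alpha)$ is used in $O(Lh/\lambda^2)$ moves.

This bounds the running time. By Lemma 3.1(ii) there are at most $|E|/(\nu_kd_S)$ classes for each $S$, so the heavy sets used have total size $O(\lambda^{-2}\nu_k^{-3}\xi h|E|)$. Each $B_j$, $j\ge1$, is the closure of the elements that were raised to height $j$ as members of a heavy set. By Lemma 3.2,
$$h|B_h|\le\sum_{j=1}^h|B_j|=O(\lambda^{-2}\nu_rh|E|).$$
Hence $|B_h|\le|E|/(4r)$, as required. It remains to prove $(*)$.

*The potential.* Fix $S$ and $\alpha$. Unless stated otherwise, spaces and projections now refer to the original matrix $A$. Let $U=U_S(\alpha)$.

An *epoch* is a maximal period during which $u_0=\min_{e\in\alpha}u_e$ is constant and less than $h$. There are at most $h$ epochs, and there are no moves on $(S,\alpha)$ after them. For $e\in\alpha$ put
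$$c_e=2^{u_0-u_e}\ \text{ if }u_e<h,\qquad c_e=2^{-3h}\ \text{ if }u_e=h .$$
Let $\|z\|_c^2=\sum_ec_e^2z(e)^2$, and write $\mathrm{dist}_c$ for distance in this norm.

Let $B$ be the set $\{e\in\alpha:u_e>u_0\}$ in the last state of the epoch. It is $S$-closed and differs from $\alpha$. Throughout the epoch, $c=1$ outside $B$. Let $Y_0$ consist of the vectors of $U$ orthogonal to $U_S(B)$ and to the eigenvectors of $P_S$ with eigenvalues of modulus above $\lambda_1$. By Lemma 3.4(b),
$$\|1_Bz\|=O(\lambda)\|z\|\qquad(z\in Y_0).\tag{1}$$
The space $Y=U_S(B)\oplus Y_0$ has codimension at most $L$ in $U$. Define
$$\Delta(c,Y)=\log\frac{\det\big(\mathrm{dist}(\cdot,Y)^2\big)}{\det\big(\mathrm{dist}_c(\cdot,Y)^2\big)},$$
where both quadratic forms are taken on $U/Y$. Then $0\le\Delta\le6Lh$. Within an epoch $c$ only decreases, so no move decreases $\Delta$.

*A move on $(S,\alpha)$ within an epoch increases $\Delta$ by $\Omega(\lambda^2)$.* Let the move change $c$ to $c'$, and note that $H\subseteq B$. Put
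$$Q=\mathrm{dist}_c(\cdot,U_S(B))^2,\qquad Q'=\mathrm{dist}_{c'}(\cdot,U_S(B))^2 .$$
The form $Q-Q'$ is positive semidefinite. If $y=v+z$ with $v\in U_S(B)$ and $z\in Y_0$, then $\|1_{\alpha\setminus B}z\|^2\le Q'(y)\le Q(y)\le\|z\|^2$. By (1),
$$Q-Q'\le C_3\lambda^2Q\quad\text{on }Y,\tag{2}$$
where $C_3$ does not depend on $C_2$.

Apply Lemma 3.4(b) to the current matrix $D_uA$. If $C_2$ is large, it gives $z\in U$ such that $\zeta=2^{u_0}D_uz$ is nonzero, is orthogonal to $D_uU_S(B)$, and has $\|1_H\zeta\|\ge\frac12C_2\lambda\|\zeta\|$. By (C1) we may choose $z$ with $\|z\|\le2^{2h}\|\zeta\|$. Then $Q(z)\ge\|\zeta\|^2$. Since $c'\le c/2$ on $H$,
$$Q'(z)\le\|z\|_{c'}^2\le\big(1-\tfrac3{16}C_2^2\lambda^2+2^{-2h}\big)\|\zeta\|^2\le\big(1-\tfrac18C_2^2\lambda^2\big)Q(z).$$

Write $z=y+w$, where $y\in Y$ and $w$ is orthogonal to $Y$ for $\|\cdot\|_c$. We have
$$Q(z)=Q(y)+\|w\|_c^2,\qquad (Q-Q')(z)\le2(Q-Q')(y)+2(Q-Q')(w).$$
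Choose $C_2^2>16C_3$. Then (2) forces $w\ne0$ and
$$\mathrm{dist}_{c'}(w,Y)^2\le Q'(w)\le\big(1-\tfrac1{16}C_2^2\lambda^2\big)\,\mathrm{dist}_c(w,Y)^2 .$$
The determinant in the denominator of $\Delta$ therefore shrinks by at least this factor.

*A change of epoch decreases $\Delta$ by $O(L)$.* We first make a comparison. Let $B^*\subseteq B$ be $S$-closed, and let $0<c\le1$ be weights equal to 1 outside $B^*$. We claim that on $U$,
$$\mathrm{dist}(z,Y)^2+\|z\|_c^2=\Theta\big(\mathrm{dist}(z,U_S(B^*))^2+\|z\|_c^2\big).\tag{3}$$
One direction holds because $U_S(B^*)\subseteq Y$.

For the other, multiply the locality bound for $B^*$ on the right by $\Pi_T^B$. This gives $1_{B^*}\Pi_T^B-\Pi_T^{B^*}=O(\lambda)$ for $T\subsetneq S$. By Lemma 3.4(a) for $B$ and $B^*$, the same holds for $T=S$.

Take $y=v+y_0\in Y$, with $v\in U_S(B)$ and $y_0\in Y_0$. By (1), $\|y_0\|\le2\|y\|_c$. The vector $v'=v-\Pi_S^{B^*}v$ satisfies $\|1_{B^*}v'\|=O(\lambda)\|v'\|$, so $\|v'\|\le2\|1_{\alpha\setminus B^*}v\|\le6\|y\|_c$. Thus $\mathrm{dist}(y,U_S(B^*))\le8\|y\|_c$. Applying this to the point $y\in Y$ nearest to $z$ proves (3).

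Now let a move start a new epoch, with weights $c'$ and subspace $Y'$. The minimum height rises by exactly 1. So $c'\le2c$, and $\Delta(c',Y)\ge\Delta(c,Y)-2L$. The $S$-closed set $B^*=\{c'<1\}$ lies in the sets $B$ of both epochs. By (3), the forms
$$\mathrm{dist}(\cdot,Y)^2+\|\cdot\|_{c'}^2\qquad\text{and}\qquad\mathrm{dist}(\cdot,Y')^2+\|\cdot\|_{c'}^2$$
are within constant factors of each other. So are their ordered eigenvalues relative to $\|\cdot\|_{c'}^2$.

For the first form, all but at most $L$ of these eigenvalues equal 1. The others are numbers $1+g_i$ with $g_i\ge1$ and $\sum_i\log g_i=\Delta(c',Y)$. The second form has the same description with $Y'$. Hence $\Delta(c',Y')=\Delta(c',Y)+O(L)$.

The total decrease of $\Delta$ is therefore $O(Lh)$, and $\Delta$ stays in $[0,6Lh]$. At most $h$ moves end an epoch, and every other move on $(S,\alpha)$ gains $\Omega(\lambda^2)$. This proves $(*)$. $\square$

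**Finding the subsystem.** Let the given system be $Ax=b$. Starting with $\nu=1/2$, apply Lemma 3.6 for $k=1,\dots,r$. Its hypothesis is empty for $k=1$. Let $D$ be the product of the $r$ diagonal matrices. It has at most $|E|/4$ zeros on its diagonal, and $DA$ is $(S,\lambda)$-local for all $S$, with parameter $\nu=2^{-\tau^{r^2}}$. The final $\lambda$ is an arbitrarily small constant if the initial one is small enough. From here on, spaces and projections refer to $DA$.

Let $\mathrm{trim}_S$ set to zero the $q_S=\lfloor\nu_S^4d_S\rfloor$ entries of largest absolute value in each $S$-class. Starting from $\rho=Db$, repeat
$$\rho\leftarrow\rho-\sum_{S\ne\emptyset}P_S\,\mathrm{trim}_S(\rho).\tag{4}$$
At all times $\rho=D(b-Ax)$ for some $x$.

Fix an assignment $x^*$ as in the theorem, of polynomial size. Let $B$ be the closure of its violated set for the parameter $\nu^4$. By Lemma 3.2 the closure enlarges that set by a factor of at most $\nu_r^{-8}=2^{8\tau^{r(r+1)}}$, so $|B|\le|E|/4$. Write
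$$\rho=D(b-Ax^*)+v+z,$$
where $v\in U_{[r]}(B)$, and $z\in U_{[r]}(E)$ is orthogonal to $U_{[r]}(B)$. Outside $B$ we have $\rho=z$. We show that a step of (4) at least halves $\|z\|$.

Put $g_S=\mathrm{trim}_S(\rho)-z$. Since $\sum_SP_Sz=z$, the step replaces $v+z$ by $v-\sum_SP_Sg_S$. An $S$-class contained in $B$ contributes a vector of $U_{[r]}(B)$ to $P_Sg_S$.

Any other $S$-class $\alpha$ has at most $q_S$ elements of $B$. Let $F$ be the set trimmed in $\alpha$. On $\alpha$,
$$g_S=-1_{B\cup F}z+1_{B\setminus F}\rho .$$
The set $F\setminus B$ is at least as large as $(B\cap\alpha)\setminus F$, and its entries of $\rho$ are at least as large in absolute value. On it, $\rho=z$. Hence $\|1_\alpha g_S\|\le2\|1_\alpha z\|$. Also, $1_\alpha g_S$ has at most $2q_S\le\nu_S^3d_S$ nonzero entries. By Lemma 3.4(d) and symmetry, $\|P_S1_\alpha g_S\|=O(\lambda)\|1_\alpha z\|$.

Summing squares over $\alpha$, and then summing over $S$, shows that the new $z$ has norm $O(\lambda)\|z\|\le\|z\|/2$.

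Take $h$ from (C2) for the system $DAx=Db$. After polynomially many steps, $|\rho(e)|\le2^{-h}$ for all $e\notin B$. We output
$$\{e:D(e,e)\ne0\ \text{ and }\ |\rho(e)|\le2^{-h}\}.$$
This set is satisfiable by (C2), and it has at least $|E|/2$ elements.

All matrices used are rational. Their bit size grows polynomially in each of the $r$ applications of Lemma 3.6, and each norm comparison is an exact test of positive semidefiniteness. Iteration (4) uses fixed matrices, so the bit size of $\rho$ grows linearly with the number of steps. The running time is therefore polynomial, and Theorem 2.1 follows.

## 4 Proof of Theorem 1.2

We use the following form of the sparse LPN assumption, with uniformly random supports; see [1,10,8].

**Sparse LPN assumption.** *For every prime $p$, every $r\ge3$ and every $0<\theta<1/2$ there is $\theta'>0$ for which the following holds. Let $G$ have $M=\lceil n^{r/2-\theta}\rceil$ independent rows, each uniform among the vectors of $\mathbb F_p^n$ with exactly $r$ nonzero entries. Let $x\in\mathbb F_p^n$ be uniform. Let the entries of $e$ be independent, each uniform with probability $n^{-\theta'}$ and zero otherwise. No randomized polynomial-time algorithm distinguishes $(G,Gx+e)$ from $(G,\text{uniform})$ with advantage $1/\log^2n$ for all large $n$.*

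Take $\ell=O(\log n)$ independent right-hand sides for the same $G$, so that row $j$ has a right-hand side $b_j\in\mathbb F_p^\ell$. By a hybrid argument, the *planted* case and the *uniform* case cannot be distinguished with constant advantage. In the planted case, with probability $1-o(1)$, all but an $n^{-\theta'/2}$ fraction of the rows are free of noise in all $\ell$ coordinates. We choose $\theta$ small in terms of $r$ and $\gamma$.

For (ii), let $p=2$, $\ell=\lceil3\log M\rceil$ and $q=2^\ell$. Identify $\mathbb F_2^\ell$ with $\mathbb F_q$ as vector spaces. This gives $m=M$ equations over $\mathbb F_q$. In the planted case they are $(1-m^{-\gamma'})$-satisfiable for some $\gamma'>0$. In the uniform case, some assignment satisfies $2n$ of them with probability at most $q^nM^{2n}q^{-2n}=o(1)$. Since $2n<m^{2/r+\gamma}$, an algorithm as in (ii) would distinguish the two cases.

For (i), we lift the equations to the integers by listing the possible carries. Choose a prime $p$ with $4\log r/\log p\le\theta$, and let $\ell=\lceil4\log_pM\rceil$. Represent residues by $0,\dots,p-1$. For $a\in\mathbb Z^\ell$ put $\langle a\rangle=\sum_ia_i(rp)^i$.

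Introduce $N=np$ rational variables $y_{v,a}$, for $v\in[n]$ and $a\in\mathbb F_p$. If row $j$ of $G$ is $\sum_{i=1}^ra_ix_{v_i}$, include the equations
$$\sum_{i=1}^ry_{v_i,a_i}=\langle b_j+pc\rangle,\qquad c\in\{0,\dots,r-1\}^\ell .$$
There are $m=Mr^\ell\le rM^{1+\theta}$ equations in total.

In the planted case, let $x_v\in\mathbb F_p^\ell$ collect the planted values of $v$, and set $y_{v,a}=\langle ax_v\bmod p\rangle$. This satisfies one equation for each row free of noise, hence at least $M/2$ equations.

In the uniform case, note that a satisfiable subsystem has at most one equation from each row. Fix $2N$ pairs $(j,c)$ with distinct rows. Their left-hand sides have rank at most $N$. So consistency determines at least $N$ of the right-hand sides from the others, and each right-hand side determines its $b_j$. The probability of consistency is thus at most $p^{-\ell N}$. Since $m^{2N}p^{-\ell N}=o(1)$, the optimum is below $2N$ with probability $1-o(1)$.

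For small $\theta$ we have $m^{-1+2/r+\gamma}M/2>2N$. An algorithm as in (i) would therefore distinguish the two cases. $\square$

## 5 Conclusions

For every fixed width, an $m^{-o(1)}$ fraction of a $(1-\varepsilon)$-satisfiable rational system can be satisfied in polynomial time, provided that $\log(1/\varepsilon)$ grows faster than $(\log\log m)^{r(r+1)}$. The proof uses the Euclidean norm throughout. Under sparse LPN, no such algorithm exists over large finite fields for width at least 3.

The main open case is constant $\varepsilon$. Is there, for every $r$ and $\delta$, a constant $\varepsilon>0$ for which an $m^{-\delta}$ fraction can be satisfied efficiently? Our argument does not reach this case, because it needs $\varepsilon$ to be small compared with the inverse of the dimension in Lemma 3.4(c). We also have no unconditional lower bound matching Theorem 1.1, and we do not expect the exponent $r(r+1)$ to be optimal.
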